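# Optimal Round Complexity of Pareto Stationarity under User Sampling, with Descent for Every Participant

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning can be treated as multi-objective minimization with one objective per user. The algorithm FedMGDA+ of Hu, Shaloudegi, Zhang and Yu moves along a direction that improves all sampled users, and its convergence theorem assumes that the error caused by sampling is summable against the step sizes. We show that this assumption cannot be dropped: the algorithm can fail whenever it samples at least two users but not all of them. We then add one virtual user, stored as a single vector at the server. The resulting algorithm still improves every participant in every round, and its Pareto stationarity measure tends to zero almost surely for any fixed number $s$ of sampled users. With two gradients per participant it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}+\varepsilon^{-3}/s)$ rounds, independently of the number of users. For large populations we prove a matching lower bound, without logarithmic factors. It applies to all randomized first-order methods with a bounded number of local steps, including those that sacrifice participants.

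## 1 Introduction

In federated learning (FL), a server trains one model for $m$ users with different losses $f_1,\dots,f_m$. A step that reduces the average loss may increase the loss of a user who helped to compute it. Hu et al. (2020) proposed to avoid this by running the multiple gradient descent algorithm (MGDA) on the users present in each round. Their approach brings together three requirements.

- **Sampling:** only a small random cohort of users is available in a round.
- **Descent for participants:** no member of the cohort should see its loss increase.
- **Convergence:** the model should approach Pareto stationarity for the whole population.

Their main result (Theorem 1a) proves convergence of the best iterate when $\sum_t\eta_t=\infty$ and $\sum_t\eta_t\sigma_t<\infty$. Here $\eta_t$ is the step size, and $\sigma_t^2$ is the mean squared distance between the MGDA directions of the cohort and of the population. These conditions force $\liminf_t\sigma_t=0$, which fails at a fixed cohort size even for simple quadratics. We show that the three requirements can be met without any such condition, and we determine how many rounds this takes.

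Our contributions are the following.

- In §4, we show that FedMGDA, with or without gradient normalization, can stay away from Pareto stationarity forever, for every cohort size $2\le s<m$.
- In §5, we propose FedMGDA-V, which keeps the descent property and drives the stationarity measure of the last iterate to zero. It needs neither bounded gradients nor bounded heterogeneity, and users keep no state.
- Also in §5, we prove matching upper and lower bounds on the number of rounds. For large populations, protecting the participants costs only a constant factor in the worst case.

Earlier work is reviewed in §2, the setting is fixed in §3, and open questions are listed in §6. Proofs are in Appendix A.

## 2 Related Work

MGDA is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Gradient noise biases its direction (Liu and Vicente, 2019) and can prevent convergence (Zhou et al., 2022). One remedy is to track the gradient of each objective (Fernando et al., 2022). For the squared stationarity measure, Chen (2026) obtains the rate $\tilde O(1/T)$ with growing batches, and the rates $O(T^{-1/2})$ and $\tilde O(T^{-2/3})$ with two forms of momentum. ClipVR-MGDA (2026) attains $O(\varepsilon^{-3})$ samples under generalized smoothness. These analyses use a fresh gradient estimate for every objective in every iteration. So do the federated analyses of Yang et al. (2023), Askin et al. (2025) and Zhao et al. (2026). In our setting the objectives themselves are sampled, and most of them may never be observed.

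Several fair FL methods represent absent users by stale gradients, for instance FedFV (Wang et al., 2021) and FedPCD (Irshaid et al., 2026). The convergence theorem for FedPCD assumes full participation. Xiao et al. (2023) steer MGDA toward a reference direction such as the average gradient. Hu, Ho and Yu (2026) show, with all gradients available, that non-conflicting directions in the convex hull of the gradients lead to Pareto stationarity, using the summed loss as a potential. Our Lemma 1 is an inexact form of their argument.

Our gradient estimators are standard: momentum, and the STORM recursion of Cutkosky and Orabona (2019). We control their variance by the loss, as do Khaled and Richtárik (2020). Karimireddy et al. (2020) use STORM with sampled users to find stationary points of the average loss in $O(\varepsilon^{-3})$ rounds. Such points are Pareto stationary, so this exponent was known to be achievable by methods that may harm participants. Our upper bound achieves it while protecting every participant.

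Lower bounds for a single objective are due to Carmon et al. (2020) and Arjevani et al. (2019). Peng, Tang and Jia (2026) treat finite sums of individually smooth functions. Our construction uses their type of chain, in which each link is a direction weakly hidden across the components, and it localizes the noise in the spirit of Arjevani et al. However, a lower bound on the average gradient does not rule out Pareto stationarity, because another convex combination of the gradients may vanish. The new step is to exclude all convex combinations at once (Lemma 4). Sampaio (2025) proves multi-objective lower bounds with access to all exact gradients, and lists randomized methods and stochastic oracles as open directions.

## 3 Problem Setup

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$, and let $\Delta$ be the simplex in $\mathbb R^m$.

**Definition 1** (Pareto stationarity). Put
$$\gamma(w):=\min_{\lambda\in\Delta}\Big\|\sum_i\lambda_i\nabla f_i(w)\Big\|.$$
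The point $w$ is Pareto stationary if $\gamma(w)=0$.

We write
$$F:=\frac1m\sum_if_i,\qquad F_*:=\frac1m\sum_i\inf f_i,\qquad V(w):=\frac1m\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2 .$$

**Assumption 1.** Each $f_i$ is bounded below and $L$-smooth, meaning that its gradient is $L$-Lipschitz. The initial point satisfies $F(w_0)-F_*\le G$, where $G>0$. Finally, $V\le\zeta^2$ everywhere for some $\zeta\in[0,\infty]$.

The value $\zeta=\infty$ is allowed, so the last condition is optional. For nonnegative losses one may take $G=F(w_0)$. Our bounds depend on heterogeneity through
$$\nu:=\min\{\zeta,\sqrt{LG}\}.$$

In each round a cohort $I_t$ of $s$ distinct users is drawn uniformly, independently of the past. Participants compute exact local gradients. This is the setting of Theorem 1a of Hu et al., which has one local update on one batch. We write $g_t(w):=\frac1s\sum_{i\in I_t}\nabla f_i(w)$.

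## 4 Multi-objective Minimization with Sampled Users

For a finite set $A$ of vectors, let $\mathrm{mn}(A)$ be the point of minimum norm in its convex hull. Its optimality condition is
$$\langle x,\mathrm{mn}(A)\rangle\ge\|\mathrm{mn}(A)\|^2\quad\text{for all }x\in A.\tag{1}$$
FedMGDA performs the update
$$w_{t+1}=w_t-\eta_t\,\mathrm{mn}\{\nabla f_i(w_t):i\in I_t\}.\tag{2}$$
FedMGDA+, with unrestricted weights, first scales each gradient to unit length.

To see why a condition on $\sigma_t$ is restrictive, let $f_i(w)$ be half the squared distance from $w\in\mathbb R^m$ to the $i$-th vertex of $\Delta$. The population direction is $w-x$, where $x$ is the projection of $w$ onto $\Delta$. The cohort direction is $w-x'$ for some $x'$ supported on $I_t$. Hence, wherever the iterate is,
$$\sigma_t^2\ge\mathbf E\sum_{i\notin I_t}x_i^2\ge\frac{1-s/m}{m}.$$

One might hope that a better analysis of (2) would remove the condition. Indeed, (2) is stochastic gradient descent when $s=1$ and MGDA when $s=m$. It fails for every cohort size in between.

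**Theorem 1.** *Let $2\le s<m$ and $\delta>0$, and let $\eta_t>0$ satisfy $\sum_t\eta_t^2<\infty$. There are $w_0\in\mathbb R^2$ and compactly supported $C^\infty$ functions $f_1,\dots,f_m$, which are $L$-smooth with $\sup_t\eta_t\le\frac1{4L}$, such that the iteration (2), with or without normalization, satisfies*
$$\Pr\Big[\gamma(w_t)\ge\tfrac1{1+10m}\ \text{ for all }t\Big]\ge1-\delta .$$

These functions are bounded and Lipschitz, so they meet the requirements that Hu et al. place on the losses. The gradients are exact, and the failure comes from user sampling alone.

## 5 FL with a Virtual User

The descent property protects only the users who are present. What they gain can be lost again while they are absent. We address this as follows.

**Representing the absent users.** The server keeps an estimate $v_t$ of $\nabla F(w_t)$ and treats it as the gradient of one more participant:
$$d_t=\mathrm{mn}\big(\{\nabla f_i(w_t):i\in I_t\}\cup\{v_t\}\big),\qquad w_{t+1}=w_t-\eta_td_t.\tag{3}$$
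The true average gradient already lies in the convex hull of all $m$ gradients, so adding it leaves $\gamma$ unchanged. We make no attempt to estimate the MGDA direction of the population.

**Lemma 1.** *Let $\eta_t\le\frac1{2L}$, let $v_t$ be arbitrary, and put $e_t:=v_t-\nabla F(w_t)$. Then (3) satisfies*
$$f_i(w_{t+1})\le f_i(w_t)-\tfrac34\eta_t\|d_t\|^2\quad\text{for all }i\in I_t,\tag{4}$$
$$F(w_{t+1})\le F(w_t)-\tfrac12\eta_t\|d_t\|^2+\eta_t\|e_t\|^2,\tag{5}$$
$$\gamma(w_t)\le\Gamma_t:=\|d_t\|+\|e_t\|.\tag{6}$$

Thus participants are protected on every sample path, however poor the estimate $v_t$ is. Convergence requires tracking just one vector.

**Updating the virtual user.** Algorithm 1 offers two options. Option A asks each participant for one gradient, exactly as FedMGDA does. Option B asks for gradients at the current and the previous model.

> **Algorithm 1: FedMGDA-V**
>
> 1. Let $v_0$ be the mean gradient at $w_0$ over $n_0$ independent cohorts, the last of which is $I_0$.
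> 2. For $t=0,1,\dots$, compute $w_{t+1}$ by (3), draw $I_{t+1}$, and set
>    - **Option A:** $v_{t+1}=(1-\beta_t)v_t+\beta_t\,g_{t+1}(w_{t+1})$, with $\beta_t=4L\eta_t$;
>    - **Option B:** $v_{t+1}=g_{t+1}(w_{t+1})+(1-\beta_t)\big(v_t-g_{t+1}(w_t)\big)$, with $\beta_t=32L^2\eta_t^2/s$.

**Theorem 2a.** *Under Assumption 1, run Option A with any $1\le s\le m$, with $n_0=1$, and with step sizes $0<\eta_t\le\frac1{4L}$ such that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then (4) holds in every round,*
$$\sum_t\eta_t\,\mathbf E\gamma(w_t)^2\le8G\exp\Big(\frac{16L^2}{s}\sum_t\eta_t^2\Big),$$
*and $\gamma(w_t)\to0$ almost surely and in mean square.*

Compared with Theorem 1a of Hu et al., the condition on $\sigma_t$ and the bound on the gradients are gone, and the conclusion concerns the last iterate. We do require all losses to be bounded below, where they require this of one.

For a fixed horizon we obtain explicit rates. The step sizes are given in the full version in Appendix A.

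**Theorem 2b.** *Under Assumption 1, for every $1\le s\le m$ and $T\ge1$, Algorithm 1 with a suitable constant step size and $n_0\le\lceil T^{1/3}\rceil$ satisfies (4) in every round, and*
$$\frac1T\sum_{t<T}\mathbf E\gamma(w_t)^2\le
\begin{cases}
\dfrac{64LG}{T}+96\,\nu\sqrt{\dfrac{LG}{sT}}&\text{for Option A},\\[3mm]
\dfrac{96LG}{T}+128\Big(\dfrac{LG\nu}{sT}\Big)^{2/3}&\text{for Option B}.
\end{cases}$$

In particular, a uniformly chosen iterate of Option B has $\mathbf E\gamma^2\le\varepsilon^2$, for $\varepsilon^2\le LG$, after $O(T_\varepsilon)$ rounds including initialization, where
$$T_\varepsilon:=\frac{LG}{\varepsilon^2}+\frac{LG\,\nu}{s\,\varepsilon^3}.$$

**Optimality.** Adding users enlarges the convex hull of the gradients, and making even one user stationary gives $\gamma=0$. One could therefore expect a large population to allow a rate much better than $\varepsilon^{-3}$. The next theorem rules this out.

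A *$(k,B)$-method* learns the cohort at the start of each round and then makes $k$ successive batches of at most $B$ queries. A query is a pair $(i,w)$ with $i$ in the cohort, and its answer is $(f_i(w),\nabla f_i(w))$. After $t$ rounds the method outputs a point $w_t$, with $w_0=0$. Queries and outputs are arbitrary measurable functions of the history and of internal randomness. Memory is unlimited and no descent property is required. This covers methods with $k$ local steps, and Algorithm 1 is a $(1,2s)$-method.

**Theorem 3.** *There are an absolute constant $N_0$ and constants $c_k>0$, depending only on $k$, with the following property. Let $L,G,\varepsilon>0$, $\zeta\in[0,\infty]$ and $s,k,B\ge1$. Suppose that $N:=LG/\varepsilon^2\ge N_0$ and $m\ge\max\{s,N^2\}$. Then there is a dimension $d$ such that every $(k,B)$-method has an instance satisfying Assumption 1 on which*
$$\Pr\big[\gamma(w_t)>\varepsilon\ \text{ for all }t\le c_kT_\varepsilon\big]\ge\tfrac34 .$$

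Applying Theorem 3 with $2\varepsilon$ shows that, for fixed $k$, small $\varepsilon$ and large populations, the minimax number of rounds needed for $\mathbf E\gamma^2\le\varepsilon^2$ is $\Theta(T_\varepsilon)$. Option B is thus optimal in $L$, $G$, $\zeta$, $s$ and $\varepsilon$ simultaneously. Without a heterogeneity bound, the complexity is $\Theta(N+N^{3/2}/s)$.

Some dependence on $k$ is unavoidable, since with $O(N)$ local steps a typical user can find an $\varepsilon$-stationary point of its own loss in one round. Assuming bounded gradients does not improve the exponent: for $\varepsilon\le\nu^3/(LG)$, the instances that give the $\varepsilon^{-3}$ term are $O_k(\nu)$-Lipschitz.

## 6 Conclusion

At a fixed cohort size, FedMGDA can fail to approach Pareto stationarity. One virtual user restores convergence and preserves descent for every participant. With two gradients per participant, it gives the optimal round complexity for large populations.

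Several questions remain. We do not know whether the rate of Option A is optimal among methods that use one gradient per participant. We also do not determine the complexity for $m<N^2$, where repeated visits to the same users may help. Finally, our upper bounds use exact, unnormalized gradients, so they do not cover minibatch noise or the protection against rescaled losses that normalization provides.

## A Proofs

### A.1 Proof of Theorem 1

**Construction.** Choose smooth $2\pi$-periodic functions $h_1,\dots,h_m$ with $h_i'\le1$, such that the sets $\{h_i'\ne1\}$ are pairwise disjoint. For example, take $h_i'=1-2\pi\mu_i$, where the $\mu_i$ are smooth probability densities on disjoint arcs of the circle. Choose a smooth $\chi$ with $-2m\le\chi'\le0$, where $\chi'(r)=-2m$ for $r\le5/2$ and $\chi'(r)=0$ for $r\ge7/2$.

In polar coordinates $(r,\theta)$, set
$$\varphi_i=r+h_i(\theta+\chi(r))$$
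near the annulus $\mathcal A=\{1\le r\le5\}$. Extend $\varphi_i$ by a cutoff to a compactly supported smooth function on $\mathbb R^2$. With $\mathbf e_r,\mathbf e_\theta$ the polar unit vectors, on $\mathcal A$ we have
$$\nabla\varphi_i=\mathbf e_r+b_iq,\qquad b_i=h_i'(\theta+\chi(r)),\qquad q=\chi'(r)\mathbf e_r+\mathbf e_\theta/r .$$
The vector $\mathbf e_r-r\chi'(r)\mathbf e_\theta$ has inner product $1$ with every gradient, and its norm is at most $1+10m$. Hence $\gamma\ge1/(1+10m)$ on $\mathcal A$.

**Radial drift.** Let $\hat d$ be the cohort direction at a point of $\mathcal A$. If $r\ge7/2$, every gradient has radial component $1$. So $\langle\hat d,\mathbf e_r\rangle\ge0$, with or without normalization.

Now let $r\le5/2$. There is a user $j$ with $b_j\le1$ such that $b_i=1$ for all $i\ne j$. The cohort misses $j$ with probability $p=1-s/m\ge1/m$.

*Without normalization.* A cohort that misses $j$ has $\hat d=\mathbf e_r+q$, with radial component $1-2m$. A cohort that contains $j$ also contains another user, since $s\ge2$. Its hull is therefore $\{\mathbf e_r+bq:b_j\le b\le1\}$. Because $\langle\mathbf e_r,q\rangle<0$, the norm is minimized at some $b\ge0$, where the radial component is at most $1$. Thus
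$$\mathbf E\langle\hat d,\mathbf e_r\rangle\le1-2mp<0.$$

*With normalization.* The unit vector along $\mathbf e_r+q$ has radial component at most $-1+\frac1{2m}$. A cohort that contains $j$ returns the midpoint of this vector and another unit vector, which has radial component at most $\frac1{2m}$. Thus
$$\mathbf E\langle\hat d,\mathbf e_r\rangle\le-p+\tfrac1{2m}<0.$$

**Trapping.** Put $f_i(w)=\Lambda\varphi_i(w/\Lambda)$ and take $\|w_0\|=3\Lambda$. Then $x_t=w_t/\Lambda$ follows the iteration for the $\varphi_i$ with step sizes $\eta_t/\Lambda$, and the values of $\gamma$ are unchanged. For large $\Lambda$, each step of $x_t$ taken from $\mathcal A$ has length at most $1/2$. Also $L=O(1/\Lambda)$, so $\sup_t\eta_t\le\frac1{4L}$ for large $\Lambda$.

Let $U(x)=(|r-3|-\frac12)_+^2$, and stop the process when $|r-3|>3/2$ for the first time. Until then every step lies in $\mathcal A$, where $\nabla U$ is Lipschitz. The drift estimates give $\mathbf E\langle\nabla U,\hat d\rangle\ge0$ on $\mathcal A$. So before stopping,
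$$\mathbf E[U(x_{t+1})\mid x_0,\dots,x_t]\le U(x_t)+C'\eta_t^2/\Lambda^2,$$
with $C'$ independent of $\Lambda$. We have $U(x_0)=0$, and $U\ge1$ upon stopping. Hence the probability of ever stopping is at most $C'\Lambda^{-2}\sum_t\eta_t^2$, which is below $\delta$ for large $\Lambda$. ∎

### A.2 Proofs of Lemma 1 and Theorems 2a and 2b

**Proof of Lemma 1.** By (1), $\langle\nabla f_i(w_t),d_t\rangle\ge\|d_t\|^2$ for $i\in I_t$. The quadratic upper bound and $L\eta_t\le\frac12$ give (4).

Applying (1) to $v_t$ gives
$$\langle\nabla F(w_t),d_t\rangle\ge\|d_t\|^2-\|e_t\|\|d_t\|\ge\tfrac34\|d_t\|^2-\|e_t\|^2,$$
and (5) follows in the same way.

Finally, replace $v_t$ by $\nabla F(w_t)$ in the convex combination that defines $d_t$. The result is a convex combination of the $m$ true gradients within distance $\|e_t\|$ of $d_t$. This gives (6). ∎

Let $\mathbf E_t$ denote expectation given all cohorts up to $I_t$. These cohorts determine $v_t$, $d_t$ and $w_{t+1}$.

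**Lemma 2.** *For Option A with $\eta_t\le\frac1{4L}$, put $a=\frac1{2L}$ and $\omega_t=8L\eta_t^2/s$. For Option B with $\eta_t\equiv\eta\le\frac1{6L}$, put $a=\frac{s}{16L^2\eta}$ and $\omega_t=128L^2\eta^3/s^2$. Then $\Phi_t:=F(w_t)-F_*+a\|e_t\|^2\ge0$ satisfies*
$$\mathbf E_t\Phi_{t+1}\le\Phi_t-\tfrac14\eta_t\Gamma_t^2+\omega_t\min\{\zeta^2,2L\Phi_t\}.\tag{7}$$

*Proof.* In both cases $\beta_t\le1$ and $a\beta_t=2\eta_t$. Let $\xi=g_{t+1}-\nabla F$, which has conditional mean zero. Sampling without replacement has at most the variance of sampling with replacement, so
$$\mathbf E_t\|\xi(w_{t+1})\|^2\le\frac{V(w_{t+1})}s,\qquad\mathbf E_t\|\xi(w_{t+1})-\xi(w_t)\|^2\le\frac{L^2\eta_t^2\|d_t\|^2}s.$$

For Option A,
$$e_{t+1}=(1-\beta_t)\big(e_t+\nabla F(w_t)-\nabla F(w_{t+1})\big)+\beta_t\xi(w_{t+1}).$$
Convexity of the squared norm gives
$$\mathbf E_t\|e_{t+1}\|^2\le(1-\beta_t)\|e_t\|^2+\frac{L^2\eta_t^2}{\beta_t}\|d_t\|^2+\frac{\beta_t^2}sV(w_{t+1}).$$

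For Option B,
$$e_{t+1}=(1-\beta_t)e_t+\beta_t\xi(w_{t+1})+(1-\beta_t)\big(\xi(w_{t+1})-\xi(w_t)\big),$$
so
$$\mathbf E_t\|e_{t+1}\|^2\le(1-\beta_t)\|e_t\|^2+\frac{2L^2\eta_t^2}s\|d_t\|^2+\frac{2\beta_t^2}sV(w_{t+1}).$$

After multiplication by $a$, both bounds read
$$a\,\mathbf E_t\|e_{t+1}\|^2\le(a-2\eta_t)\|e_t\|^2+\tfrac18\eta_t\|d_t\|^2+\omega_tV(w_{t+1}).$$
Add (5), and use $\frac38\|d_t\|^2+\|e_t\|^2\ge\frac14\Gamma_t^2$.

It remains to bound $V(w_{t+1})$. Smoothness implies $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$, and hence
$$V\le2L(F-F_*).\tag{8}$$
Together with (5) and $\eta_t\le a$, this gives $V(w_{t+1})\le2L\Phi_t$. ∎

**Proof of Theorem 2a.** By (8), $a\,\mathbf E\|e_0\|^2\le G$, so $\mathbf E\Phi_0\le2G$. By (7),
$$\mathbf E\Phi_t\le2G\prod_{j<t}(1+2L\omega_j).$$
Summing (7) then gives
$$\tfrac14\sum_t\eta_t\mathbf E\Gamma_t^2\le2G+\sum_t2L\omega_t\,\mathbf E\Phi_t\le2G\prod_t(1+2L\omega_t).$$
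With (6), this proves the stated bound.

The function $\gamma$ is a minimum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Therefore
$$|\gamma(w_{t+1})^2-\gamma(w_t)^2|\le L\eta_t\Gamma_t(2\Gamma_t+L\eta_t\Gamma_t)\le3L\eta_t\Gamma_t^2.$$
The right side has summable expectation, so $\gamma(w_t)^2$ converges almost surely and in $L^1$. The limit is zero because $\sum_t\eta_t=\infty$ while $\sum_t\eta_t\mathbf E\gamma(w_t)^2<\infty$. ∎

**Theorem 2b** (full version). *The stated bounds hold for the following parameters, where division by $\nu=0$ gives $\infty$:*
$$\text{A: }\ \eta=\min\Big\{\frac1{4L},\frac16\sqrt{\frac{Gs}{L\nu^2T}}\Big\},\quad n_0=1;$$
$$\text{B: }\ \eta=\min\Big\{\frac1{6L},\frac18\Big(\frac{Gs^2}{L^2\nu^2T}\Big)^{1/3}\Big\},\quad n_0=\lceil T^{1/3}\rceil.$$

*Proof.* We have $\mathbf E\Phi_0\le2G$. For Option A this was shown above. For Option B, (8) gives
$$a\,\mathbf E\|e_0\|^2\le\frac{2aLG}{sn_0}=\frac G{8L\eta n_0}\le G,$$
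because $\nu^2\le LG$ implies $\frac1{8L\eta}\le T^{1/3}$.

In both cases $\omega_t\equiv\omega$ satisfies $\omega\nu^2T\le G/4$. Whenever $\mathbf E\Phi_t\le4G$, the last term of (7) has expectation at most $8\omega\nu^2$. By induction on $t\le T$,
$$\mathbf E\Phi_t+\frac\eta4\sum_{j<t}\mathbf E\Gamma_j^2\le2G+8\omega\nu^2t\le4G .$$
Hence $\frac1T\sum_{t<T}\mathbf E\gamma(w_t)^2\le\frac{16G}{\eta T}$. Substituting $\eta$ gives the two bounds. ∎

### A.3 Proof of Theorem 3

Each loss in the hard instance has three parts. A weak *public chain* is shared by all users. A user-specific *mask* hides the next link of that chain. A short *private chain* keeps each user's gradient large in coordinates that no other user affects. Concentrated weights $\lambda$ leave a large private gradient. Dispersed weights average out the masks and leave the public gradient.

**Chains and masks.** For $x\in\mathbb R^n$ put $\tau(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=x/\tau(x)$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$.

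Let $u=(u_1,\dots,u_K)$ be unit vectors in $\mathbb R^n$, and let $z,a\in(\mathbb R^n)^K$. Write
$$p_j=\langle u_j,\rho(z_j)\rangle,\qquad\psi_0=1,\qquad\psi_j=\psi(p_j),\qquad R_j=\sum_{l=j}^K\psi_l,$$
and define
$$H_u(z)=\sum_{j=1}^K\big[\tau(z_j)-\psi_{j-1}(1+p_j)\big],\qquad Q_{u,a}(z)=\sum_{j=1}^K\psi_{j-1}e^{-R_j}\langle a_j,\rho(z_j)\rangle.$$
Call the chain *unfinished* at $z$ if $p_K\le\frac14$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$, independent of $n$ and $K$, such that:*

*(a) $\|\nabla^2H_u\|\le C_1$, $\ \|\nabla H_u\|\le C_1\sqrt K$, and $H_u(0)-\inf H_u\le2K$;*

*(b) $\|\nabla H_u(z)\|>\frac15$ if the chain is unfinished at $z$;*

*(c) $|Q_{u,a}|$, $\|\nabla Q_{u,a}\|$ and $\|\nabla^2Q_{u,a}\|$ are at most $C_1\max_j\|a_j\|$.*

*Proof.* Dots denote derivatives along a line with unit direction. Let $\ell_j$ be the norm of the $j$-th block of that direction and let $\ell_0=0$, so that $\sum_j\ell_j^2=1$. The symbol $\lesssim$ hides absolute constants.

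We have $\nabla\tau=\rho$, and the Jacobian of $\rho$ is $(I-\rho\rho^\top)/\tau$. In block $j$ this gives $|\dot\tau|\le\ell_j$, $\|\dot\rho\|\le\ell_j$ and $|\ddot\tau|\le\ell_j^2$. Differentiating $x=\tau\rho$ twice gives $\|\ddot\rho\|\le3\ell_j^2$. Since $\psi$ is nonnegative with bounded second derivative, $(\psi')^2\lesssim\psi$. Hence
$$|\dot\psi_j|\lesssim\sqrt{\psi_j}\,\ell_j,\qquad|\ddot\psi_j|\lesssim\ell_j^2.\tag{9}$$

(a) The $j$-th summand of $H_u$ has first derivative $O(\ell_{j-1}+\ell_j)$ and second derivative $O(\ell_{j-1}^2+\ell_j^2)$. Summing over $j$ gives the derivative bounds. Also $H_u(0)\le K$ and $H_u\ge-K$.

(b) Let $j$ be the first index with $p_j\le\frac14$, so that $\psi_{j-1}=1$. Block $j$ of the gradient is
$$x=\rho(z_j)-b\big(u_j-p_j\rho(z_j)\big),\qquad b=\frac{1+\psi'(p_j)(1+p_{j+1})}{\tau(z_j)}\ge\frac1{\tau(z_j)},$$
where the term with $\psi'$ is absent if $j=K$. Note that $\|u_j-p_j\rho(z_j)\|\le1$ and
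$$\langle x,-u_j\rangle=b(1-p_j^2)-p_j.$$
There are three cases.

- If $p_j\le-\frac14$, this inner product is at least $\frac14$.
- If $|p_j|\le\frac14$ and $b\ge\frac12$, it is at least $\frac{15}{32}-\frac14>\frac15$.
- If $b<\frac12$, then $\tau(z_j)>2$ and $\|\rho(z_j)\|>\frac{\sqrt3}2$. So $\|x\|>\frac{\sqrt3-1}2>\frac15$.

(c) By linearity in $a$, assume $\max_j\|a_j\|\le1$. Each factor $\langle a_j,\rho(z_j)\rangle$ and its first two derivatives are then bounded by $3$. With $\theta_j=\psi_{j-1}e^{-R_j}$, it suffices to bound $\sum_j(|\theta_j|+|\dot\theta_j|+|\ddot\theta_j|)$.

By (9) and Cauchy–Schwarz, $|\dot R_j|\lesssim\sqrt{R_j}$ and $|\ddot R_j|\lesssim1$. Moreover,
$$\dot\theta_j=(\dot\psi_{j-1}-\psi_{j-1}\dot R_j)e^{-R_j},\qquad\ddot\theta_j=\big(\ddot\psi_{j-1}-2\dot\psi_{j-1}\dot R_j+\psi_{j-1}(\dot R_j^2-\ddot R_j)\big)e^{-R_j}.$$
Therefore
$$|\theta_j|+|\dot\theta_j|+|\ddot\theta_j|\lesssim\big(\ell_{j-1}^2+\psi_{j-1}(1+R_j)\big)e^{-R_j}\lesssim\ell_{j-1}^2+\psi_{j-1}e^{-R_j/2}.$$
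Finally, $R_{j-1}-R_j=\psi_{j-1}\le1$, so
$$\sum_j\psi_{j-1}e^{-R_j/2}\le\sqrt e\sum_j\int_{R_j}^{R_{j-1}}e^{-r/2}\,dr\le2\sqrt e.\qquad∎$$

**The users.** Let $\kappa\in(0,1]$ and $P=3k+1$. The variable is $(z,y_1,\dots,y_m)$, with $z\in(\mathbb R^n)^K$ and $y_i\in(\mathbb R^n)^P$. User $i$ has mask vectors $a_i=(a_{i1},\dots,a_{iK})$, private unit vectors $u^i=(u^i_1,\dots,u^i_P)$, and loss
$$\varphi_i(z,y)=\kappa H_u(z)+Q_{u,a_i}(z)+H_{u^i}(y_i).\tag{10}$$
Put $C=80C_1$.

**Lemma 4.** *Suppose that, for every $j$, the matrix $[a_{1j},\dots,a_{mj}]$ has operator norm at most $3$. Then each $\varphi_i$ is $C$-smooth, $\varphi_i(0)-\inf\varphi_i\le C(\kappa K+P)$, and $V\le C^2P$. Moreover, $\gamma>\kappa/C$ at every point where the public chain and all private chains are unfinished.*

*Proof.* Each $a_{ij}$ has norm at most $3$. By Lemma 3, $\|\nabla^2\varphi_i\|\le4C_1$ and $\varphi_i(0)-\inf\varphi_i\le2\kappa K+3C_1+2P$. Subtracting the common term $\kappa\nabla H_u$ gives $V\le9C_1^2+C_1^2P$.

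For the last claim, let $\lambda\in\Delta$ and $x=\sum_i\lambda_i\nabla\varphi_i$. Only user $i$ depends on $y_i$, so Lemma 3(b) gives
$$\|x\|\ge\|\lambda\|_2/5.$$
By linearity of $Q$ in $a$, the $z$-part of $x$ is $\kappa\nabla H_u+\nabla Q_{u,\bar a}$, where $\bar a_j=\sum_i\lambda_ia_{ij}$. The hypothesis gives $\|\bar a_j\|\le3\|\lambda\|_2$. By Lemma 3(b) and (c),
$$\|x\|>\kappa/5-3C_1\|\lambda\|_2\ge\kappa/5-15C_1\|x\|.$$
Hence $\|x\|>\kappa/(5+75C_1)\ge\kappa/C$. ∎

**Hiding the chains.** Draw all $u_j$ and $u^i_l$ uniformly from the unit sphere, and draw $a_{ij}\sim\mathcal N(0,I/n)$, all independently. We use two standard facts.

1. For a uniform unit vector $u\in\mathbb R^n$ and a fixed $x$ with $\|x\|\le1$, we have $\Pr[\langle u,x\rangle>\frac18]\le e^{-n/128}$ (Ball, 1997).
2. An $n\times m$ standard Gaussian matrix has operator norm greater than $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

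By the second fact, for $n\ge m$ the hypothesis of Lemma 4 fails with probability at most $Ke^{-n/2}$.

**Lemma 5.** *Let $W\ge1$ be an integer with $256\,sW\kappa^2\le1$. Fix a deterministic $(k,B)$-method and a sequence of $KW$ cohorts in which no user appears more than three times. With probability at least $1-Ae^{-n/512}$, all chains in (10) are unfinished at every output $w_t$ with $t\le KW$. Here $A$ depends only on $k,B,K,W,m$.*

*Proof.* Divide the rounds into $K$ windows of length $W$. For each user, number the batches in the rounds in which it participates. There are at most $3k=P-1$ of them.

We consider a modified run. A query to user $i$, made in window $j$ and in that user's $l$-th batch, is answered from (10) after two replacements:

- the public factors $\psi_j,\dots,\psi_K$ are replaced by zero, in both $H_u$ and $Q_{u,a_i}$;
- the factors $\psi_l,\dots,\psi_P$ of the private chain of user $i$ are replaced by zero.

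Call a query location or an output of this run a *point*.

*Private links.* The answers in user $i$'s $l$-th batch involve its private vectors only through $u^i_1,\dots,u^i_l$. Other users' answers do not involve them. So every query in user $i$'s first $l$ batches is independent of $u^i_l$, and every output is independent of $u^i_P$. By the first fact, each corresponding private value $p_l$ or $p_P$ exceeds $\frac18$ with probability at most $e^{-n/128}$.

*Public links.* In window $j$ the replacement makes $R_j=0$. The $j$-th summands of $\kappa H_u+Q_{u,a_i}$ then add up to
$$\kappa\tau(z_j)-\kappa\psi_{j-1}+\psi_{j-1}\langle b_{ij},\rho(z_j)\rangle,\qquad b_{ij}:=a_{ij}-\kappa u_j .$$
Earlier summands involve only vectors with link index below $j$. Later summands involve no random vectors.

Condition on all private vectors, and on the public and mask vectors with link index below $j$. Let $J$ be the set of users sampled in window $j$, so that $|J|\le sW$. Every point produced by the end of window $j$ is then a function of $(b_{ij})_{i\in J}$.

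Compare the joint law of $u_j$ and $(b_{ij})_{i\in J}$ with the law $\Pr_0$ under which the $b_{ij}$ are independent $\mathcal N(0,I/n)$ vectors, independent of $u_j$. Under $\Pr_0$, a given point has $p_j>\frac18$ with probability at most $e^{-n/128}$. Given $u_j$, the two laws differ by a Gaussian shift. The likelihood ratio therefore has second moment
$$e^{|J|n\kappa^2}\le e^{n/256}$$
under $\Pr_0$. By Cauchy–Schwarz, under the true law
$$\Pr[p_j>\tfrac18]\le\big(e^{n/256}e^{-n/128}\big)^{1/2}=e^{-n/512}.$$

*Comparison with the true run.* Take a union bound over all these points and links. Their number does not depend on $n$. Outside the resulting event, every factor that was replaced at a query has argument at most $\frac18$, where both $\psi$ and $\psi'$ vanish. The modified values and gradients then equal the true ones. By induction over batches, the two runs coincide. On the same event, the last link of every chain has value at most $\frac18$ at every output. ∎

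**Proof of Theorem 3.** For $\alpha>0$, we rescale $C$-smooth functions $\varphi_i$ by
$$f_i(w)=\frac{C\alpha^2}L\,\varphi_i\Big(\frac{Lw}{C\alpha}\Big).\tag{11}$$
The $f_i$ are $L$-smooth. Gradients and $\gamma$ are multiplied by $\alpha$, and function values by $C\alpha^2/L$. Take $N_0=200C$.

*The term $N$.* Let all users have $\varphi_i=H_u$, with $K=\lfloor N/(50C)\rfloor$ and $\alpha=5\varepsilon$. Then $V=0$, and the initial gap is at most $50CK\varepsilon^2/L\le G$. By Lemma 3(b), $\gamma>\varepsilon$ wherever the chain is unfinished.

Apply the argument for private links in Lemma 5 to this single chain, numbering the batches of all rounds consecutively. It shows that the chain is unfinished at every output $w_t$ with $kt\le K-1$, with probability tending to one as $n\to\infty$, uniformly over methods. Since $K-1\ge N/(100C)$, averaging over $u$ gives a fixed instance on which
$$\Pr\big[\gamma(w_t)>\varepsilon\text{ for all }t\le N/(100Ck)\big]\ge\tfrac34.\tag{12}$$
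If $\nu=0$, this proves the theorem.

*The term $N\nu/(s\varepsilon)$.* For $\nu>0$ put
$$\alpha=\frac\nu{C\sqrt{2P}},\qquad\kappa=\frac{C\varepsilon}\alpha .$$
If $256s\kappa^2>1$, then $\nu/(s\varepsilon)<16C^2\sqrt{2P}$. In that case $T_\varepsilon=O_k(N)$, and (12) suffices.

Otherwise $\kappa\le1$, and we use (10) and (11) with
$$K=\Big\lfloor\frac{LG}{2C^2\alpha^2\kappa}\Big\rfloor,\qquad W=\Big\lfloor\frac1{256s\kappa^2}\Big\rfloor .$$
Both are at least $1$; for $K$, note that the fraction equals $PLG/(\nu^2\kappa)$.

Under the hypothesis of Lemma 4, the rescaled instance satisfies
$$V\le C^2\alpha^2P=\frac{\nu^2}2\le\zeta^2,\qquad F(0)-F_*\le\frac{C^2\alpha^2(\kappa K+P)}L\le\frac G2+\frac{\nu^2}{2L}\le G.$$
So Assumption 1 holds. Moreover, $\gamma>\alpha\kappa/C=\varepsilon$ wherever all chains are unfinished.

The number of rounds covered by Lemma 5 satisfies
$$\frac X4\le KW\le X,\qquad X:=\frac{N\alpha}{512\,C^5s\varepsilon}.\tag{13}$$
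In particular, $sKW\le N\nu/\varepsilon\le N^{3/2}$. Since $m\ge N^2$, the probability that some user appears in four of the first $KW$ cohorts is at most
$$m\binom{KW}4\Big(\frac sm\Big)^4\le\frac{(sKW)^4}{24m^3}\le\frac1{24}.$$

Choose $n\ge m$ so large that $Ke^{-n/2}+Ae^{-n/512}\le\frac18$. This choice does not depend on the method. Condition on the cohorts and on the method's randomness, and apply Lemma 5. With overall probability greater than $\frac34$, the hypothesis of Lemma 4 holds and $\gamma(w_t)>\varepsilon$ for all $t\le KW$. By averaging, some fixed instance satisfying that hypothesis has $\gamma(w_t)>\varepsilon$ for all $t\le KW$ with probability at least $\frac34$.

By (13), $KW=\Omega_k(N\nu/(s\varepsilon))$. Choosing whichever of this construction and (12) has the longer horizon proves the theorem.

Finally, we verify the Lipschitz claim of §5. By Lemma 3, the second construction has
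$$\|\nabla f_i\|\le C_1\alpha\big(\kappa\sqrt K+3+\sqrt P\big)=O_k\big(\nu+\sqrt{LG\varepsilon/\nu}\big),$$
which is $O_k(\nu)$ when $\varepsilon\le\nu^3/(LG)$. ∎
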